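\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\itr}{\mathsf{int}\,}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Ent}{\mathsf{Ent}}

\begin{document}

\title[Santal\'o inequalities and rigidity on symmetric cones]{Blaschke--Santal\'o inequalities and Monge--Amp\`ere rigidity on symmetric cones}
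\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The monotone conjugate of a function on a self-dual cone is defined like the convex conjugate, with the supremum restricted to the cone. We prove the sharp Blaschke--Santal\'o inequality for this conjugate on every symmetric cone, and in particular on positive semidefinite matrices. No symmetry or centering is assumed, and the extremizers are the images of the standard Gaussian under automorphisms of the cone. We also prove a J\"orgens--Calabi--Pogorelov theorem: if the gradient of a convex function maps a symmetric cone onto itself and preserves volume, then it is linear. No growth or boundary regularity is assumed. Both results allow determinantal weights. The inequality fails on some perfect cones.
\end{abstract}

\maketitle

\section{Introduction}

Two classical theorems single out the quadratic functions on $\R^N$ through the convex conjugate $f^*(y)=\sup_{x\in\R^N}\{\la x,y\ra-f(x)\}$. The functional Blaschke--Santal\'o inequality \cite{Ball,AKM} states that an even function $f$ satisfies
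\[
\int_{\R^N}e^{-f}\int_{\R^N}e^{-f^*}\leq\Big(\int_{\R^N}e^{-|x|^2/2}\,dx\Big)^2,
\]
with equality only when $f$ is quadratic. The J\"orgens--Calabi--Pogorelov theorem \cite{J,Cal,Pog} states that a convex solution of $\det D^2f=1$ on $\R^N$ is quadratic. Thus, if the mutually inverse maps $\nabla f$ and $\nabla f^*$ preserve volume, then they are affine.

\smallskip

Both theorems have counterparts on the orthant $\C=[0,\infty)^N$, where $*$ is replaced by the monotone conjugate
\begin{equation}\label{eq:conj}
f^*(y)=\sup_{x\in\C}\{\la x,y\ra-f(x)\},\quad\forall y\in\C.
\end{equation}
They reduce to the classical statements, since a nondecreasing convex function on the orthant extends by reflections to a convex function on $\R^N$.

\smallskip

Motivated by Hamilton--Jacobi equations for mean-field disordered systems, Chen and Xia \cite{CX} studied \eqref{eq:conj} on more general cones. They proved $f=f^{**}$ for proper, convex, lower semicontinuous and nondecreasing $f$ on all perfect cones. Their leading example is the cone $\bS^d_+$ of $d\times d$ positive semidefinite matrices. Here, the reduction to the whole space is lost. For $d\geq3$, no reflection in a hyperplane preserves $\bS^d_+$, so that Steiner symmetrization, on which the usual proof of the Blaschke--Santal\'o inequality rests \cite{MP}, does not stay within the cone.

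\smallskip

We show that both theorems nevertheless hold on $\bS^d_+$ and on every symmetric cone $\C$. Theorem~\ref{th:BS} gives
\begin{equation}\label{eq:intro}
\int_\C e^{-f}\int_\C e^{-f^*}\leq\Big(\int_\C e^{-|x|^2/2}\,dx\Big)^2
\end{equation}
for arbitrary $f$, and determines the cases of equality. Theorem~\ref{th:JCP} shows that every convex solution of
\begin{equation}\label{eq:MA}
\det D^2f=1\ \text{ in }\itr\C,\qquad\nabla f(\itr\C)=\itr\C
\end{equation}
is quadratic. On $\bS^d_+$, the extremizers and the solutions all have the form $\frac12\tr(axax)$ with $a$ positive definite, up to an additive constant. We deduce a sharp volume inequality for convex corners, and sharp transport and Poincar\'e inequalities for Gaussian matrices conditioned to be positive.

\smallskip

The common step is to classify the solutions of \eqref{eq:MA} that are homogeneous of degree two. We foliate the cone by the orbits of an abelian group of unipotent automorphisms, and its dual by the orbits of the adjoint group. On any two leaves, $\la x,y\ra$ is a constant plus a positive definite quadratic form in the difference of the leaf coordinates. By transporting a measure to its mirror image leaf by leaf, we show that a solution is invariant under an involution of the cone. These involutions are numerous enough to reduce the problem to eigenvalues.

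\smallskip

We now indicate the closest earlier works. On the orthant, \eqref{eq:intro} also follows from the Pr\'ekopa--Leindler inequality in logarithmic coordinates \cite{FM}, and our treatment of eigenvalues is a transport version of that argument. Maximizers of Santal\'o functionals were studied through their Monge--Amp\`ere equations in \cite{KW,CKLR}. Symmetrizations along affine fibers of higher dimension are discussed in \cite{BGG}. Collins and Tong \cite{CT} discovered a monotonicity formula showing that blow-ups of optimal maps between convex domains are homogeneous maps between cones. We use a Gaussian version of their formula. For general pairs of cones, homogeneous maps need not exist, and there can be distinct isolated ones \cite{CFT}. We know of no earlier proof of either theorem for $\bS^d_+$ with $d\geq3$.

\smallskip

Section~\ref{s:main} contains the definitions and statements. Homogeneous solutions are classified in Section~\ref{s:prelim}. The two theorems are proved in Sections~\ref{s:BS} and~\ref{s:JCP}. Section~\ref{s:ex} spells out the matrix case and exhibits a perfect cone on which \eqref{eq:intro} fails.

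\section{Definitions and main results}\label{s:main}

Let $\cH$ be a Euclidean space of dimension $N$. For an invertible linear map $g$, we write $g^*$ for its adjoint and $g^{-*}=(g^*)^{-1}$.

\subsection{Definitions related to cones}

Let $\C\subset\cH$ be a closed convex cone with interior $\Omega$. We write $x\preceq y$ if $y-x\in\C$, and $[0,y]=\{x:0\preceq x\preceq y\}$.

\begin{Def}
The cone $\C$ is \textit{symmetric} if it equals its dual $\C^\vee=\{y:\la x,y\ra\geq0,\ \forall x\in\C\}$ and its linear automorphisms act transitively on $\Omega$.
\end{Def}

Except in Proposition~\ref{prop:perfect} and its proof, $\C$ is symmetric. We refer to \cite[Chapter~III]{FK} for the following facts. The space $\cH$ is a Euclidean Jordan algebra with product $\circ$ and unit $\e$, and $\C$ is its cone of squares. The algebra is an orthogonal sum of simple ideals. After rescaling the product on each of them, we have $\la x,y\ra=\tr(x\circ y)$. Every element has $r$ eigenvalues, where $r$ is the rank, and $\tr x$ and $\det x$ denote their sum and product. For $\bS^d_+$, we have $x\circ y=\frac12(xy+yx)$, and these notions are the usual ones.

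Let $\G$ be the identity component of the group of linear automorphisms of $\C$. It is closed under adjoints and transitive on $\Omega$, and $\det(gx)=\det(g\e)\det x$ for $g\in\G$. We fix $\alpha>-1$ and set
\[
dm=\mathbf 1_\Omega(x)(\det x)^\alpha\,dx,\qquad n=N+\alpha r,\qquad Z=\int e^{-|x|^2/2}\,dm.
\]
The measure $m$ is locally finite, $n>0$, and
\begin{equation}\label{eq:chi}
m(tA)=t^nm(A),\qquad m(gA)=\chi(g)m(A),\quad\forall t>0,\ g\in\G.
\end{equation}
Here, $\chi(g)=\chi(g^*)$ is a product of powers of the determinants of $g$ on the simple ideals.

A \textit{convex corner} is a compact convex set $A\subset\C$ with nonempty interior such that $[0,x]\subset A$ for all $x\in A$. For matrices, these sets appear in quantum information theory \cite{BTW}. The \textit{anti-blocker} of a set $A\subset\C$ is
\[
A^\sharp=\{y\in\C:\ \la x,y\ra\leq1,\ \forall x\in A\}.
\]

\subsection{Definitions related to functions}

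For $f:\C\to(-\infty,\infty]$, we set $\dom f=\{f<\infty\}$ and define $f^*$ by \eqref{eq:conj}. As in \cite{CX}, $\Gamma_\nearrow(\C)$ is the set of those $f$ that are proper, convex, lower semicontinuous and nondecreasing for $\preceq$. We call $f$ \textit{homogeneous} if $f(tx)=t^2f(x)$ for all $t>0$ and $x\in\C$. Gradients of convex functions are understood almost everywhere (a.e.). We write $W_2$ for the quadratic Wasserstein distance and $\Ent(\cdot\,|\,\cdot)$ for the relative entropy.

\subsection{Main results}

\begin{Th}\label{th:BS}
Let $f:\C\to(-\infty,\infty]$ be a Borel function with $0<\int e^{-f}dm<\infty$. Then,
\begin{equation}\label{eq:BS}
\int e^{-f}\,dm\int e^{-f^*}\,dm\leq Z^2.
\end{equation}
Equality holds if and only if $f(x)=\frac12|gx|^2+b$ a.e.\ for some $g\in\G$ and $b\in\R$.
\end{Th}

\begin{Th}\label{th:JCP}
Let $f:\Omega\to\R$ be convex. Then, $\nabla f$ pushes $m$ forward to $m$ if and only if $f(x)=\frac12|gx|^2+b$ for some $b\in\R$ and $g\in\G$ with $\chi(g)=1$.
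\end{Th}

Taking $\alpha=0$, we see that every convex $C^2$ solution of \eqref{eq:MA} has this form.

\begin{Cor}\label{cor:corner}
Let $A_0=\{x\in\C:|x|\leq1\}$. Every convex corner $A$ satisfies $m(A)m(A^\sharp)\leq m(A_0)^2$, with equality if and only if $A=gA_0$ for some $g\in\G$.
\end{Cor}

\begin{Cor}\label{cor:T2}
Let $d\gamma=Z^{-1}e^{-|x|^2/2}dm$. For all probability measures $\mu,\nu$ on $\C$ and all $u\in C_c^\infty(\cH)$,
\[
W_2(\mu,\nu)^2\leq2\,\Ent(\mu|\gamma)+2\,\Ent(\nu|\gamma),\qquad\mathsf{Var}_\gamma(u)\leq\frac12\int|\nabla u|^2\,d\gamma.
\]
The constants are optimal.
\end{Cor}

On $\R^N$, the first inequality is due to Fathi \cite{Fathi} and needs a centering condition. The next result shows that the perfect cones of \cite{CX} form too large a class for \eqref{eq:intro}. In finite dimensions, a cone is \textit{perfect} if each of its faces is self-dual in its own span.

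\begin{Prop}\label{prop:perfect}
There are a perfect cone $\C\subset\R^3$ and $f\in\Gamma_\nearrow(\C)$ for which \eqref{eq:intro} is false.
\end{Prop}

\section{Preliminaries}\label{s:prelim}

Let $\Gamma$ be the set of $f\in\Gamma_\nearrow(\C)$ such that $f(0)=0$ and both $\dom f$ and $\dom f^*$ have nonempty interior. Such an $f$ is nonnegative. It grows at least linearly, since $f\geq\la\cdot,y\ra-f^*(y)$ for $y\in\Omega\cap\dom f^*$. Unless stated otherwise, $h$ denotes $f^*$.

\begin{Def}
A function $f\in\Gamma$ is a \textit{transport potential} with ratio $\kappa\in(0,\infty)$ if, for all Borel $\phi:\C\times\C\to[0,\infty]$,
\begin{equation}\label{eq:pot}
\int_{\dom f}\phi(x,\nabla f(x))\,dm(x)=\kappa\int_{\dom h}\phi(\nabla h(y),y)\,dm(y).
\end{equation}
\end{Def}

After collecting some tools, we prove the following result, on which both theorems rest.

\begin{Prop}\label{prop:hom}
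Every homogeneous transport potential equals $\frac12|gx|^2$ for some $g\in\G$.
\end{Prop}

\subsection{Basic results of convex analysis}

By \cite[Proposition~3.1]{CX}, we have $f^{**}=f$ whenever $f\in\Gamma_\nearrow(\C)$ and $\itr\dom f\neq\emptyset$. Hence, $f\mapsto f^*$ is an involution of $\Gamma$. If $f\in\Gamma$ is differentiable at $x\in\itr\dom f$, then $\nabla f(x)\in\C$ by monotonicity, and for $y\in\C$,
\begin{equation}\label{eq:FY}
f(x)+h(y)\geq\la x,y\ra,\quad\text{with equality if and only if }y=\nabla f(x).
\end{equation}

\begin{Lemma}\label{l:push}
Let $f\in\Gamma_\nearrow(\C)$ be finite on $\Omega$, with $f(0)=0$. If $\nabla f$ pushes $m$ forward to $\kappa m$, then $f$ is a transport potential with ratio $\kappa$.
\end{Lemma}

\begin{proof}
Since $h(\nabla f(x))<\infty$, the convex set $\dom h$ has full measure, so it contains $\Omega$ and $f\in\Gamma$. Preimages of null sets under $\nabla f$ are null. Thus, for a.e.\ $x$, the function $h$ is differentiable at $\nabla f(x)$, and $\nabla h(\nabla f(x))=x$ by \eqref{eq:FY}. This gives \eqref{eq:pot}.
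\end{proof}

\begin{Lemma}\label{l:hom}
If $f\in\Gamma$ is homogeneous, then so is $h$, and $h(\nabla f)=f$ a.e. Moreover, there is $C<\infty$ such that $f$ and $h$ lie between $C^{-1}|x|^2$ and $C|x|^2$, and $|\nabla f(x)|\leq C|x|$.
\end{Lemma}

\begin{proof}
Conjugation preserves homogeneity. The upper bounds follow from $x\preceq|x|\e$ and the finiteness of $f(\e)$ and $h(\e)$. They imply the lower bounds by conjugation. Euler's identity and \eqref{eq:FY} give $h(\nabla f)=f$, and hence the bound on $\nabla f$.
\end{proof}

We need the following facts from \cite{Mc95,Mc97}. Given absolutely continuous probability measures $\mu,\nu$ on $\R^l$, there is a $\mu$-a.e.\ unique gradient $R$ of a convex function that pushes $\mu$ forward to $\nu$, called the Brenier map. Its inverse $S$ is the Brenier map from $\nu$ to $\mu$. At $\mu$-a.e.\ point, $R$ has a positive definite derivative $DR$ in the sense of Alexandrov, $DS(R)=(DR)^{-1}$, and the Jacobian equation between the two densities holds.

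The next lemma is the tangent inequality for displacement convex functionals \cite{Mc97,CGH}. We give a proof because we need the case of equality.

\begin{Lemma}\label{l:tangent}
Let $U\subset\R^l$ be open and convex, let $\omega:U\to(0,\infty)$ be log-concave, and let $F,H:\R^l\to\R$ be convex. Suppose that $\mu=e^{-F}\omega\,du$ and $\nu=e^{-H}\omega\,du$ are probability measures on $U$, and that $F,H\in L^1(\mu+\nu)$. Then, the Brenier map $R$ from $\mu$ to $\nu$ satisfies
\[
\int\la\nabla F,R-\id\ra\,d\mu\geq\int H\,d\nu-\int F\,d\mu.
\]
If equality holds, then $R$ is a translation.
\end{Lemma}

\begin{proof}
For $t\in[0,1]$, set $R_t=(1-t)\id+tR$ and
\[
J_t=\log\det DR_t+\log\omega(R_t)-\log\omega.
\]
Then, $J_t$ is concave in $t$, $J_0=0$, and $J_1=H(R)-F$ by the Jacobian equation. Since $R_t$ is injective for $t<1$, the area formula gives
\[
\int e^{F-F(R_t)+J_t}\,d\mu=\int_Ue^{-F(R_t)}\omega(R_t)\det DR_t\,du\leq1.
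\]
Using $e^s\geq1+s$ and then concavity, we get
\[
\int\frac{F(R_t)-F}{t}\,d\mu\geq\int\frac{J_t}{t}\,d\mu\geq\int2J_{1/2}\,d\mu\geq\int J_1\,d\mu,\quad\forall t\in(0,\tfrac12].
\]
As $t\downarrow0$, the first integrand decreases to $\la\nabla F,R-\id\ra$, and it is at most $F(R)-F\in L^1(\mu)$. The inequality follows by monotone convergence.

If equality holds, then $2J_{1/2}=J_1$ a.e. By the strict concavity of $\log\det$, the matrix $DR$ is the identity a.e.\ on $U$, and hence so is $DS$. The distributional Hessian of a convex function dominates its absolutely continuous part. Therefore, the potentials of $R$ and $S$ remain convex on $U$ after subtracting $\frac12|u|^2$. For a.e.\ $u,u'$, it follows that $\la R(u)-R(u'),u-u'\ra$ is at least $|u-u'|^2$ and at least $|R(u)-R(u')|^2$. Adding the two bounds yields $R(u)-R(u')=u-u'$.
\end{proof}

\subsection{Basic results on symmetric cones}

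Write $L(a)x=a\circ x$. The operator $L(a)$ is symmetric, and it is positive semidefinite when $a\in\C$. The following facts are taken from \cite[Chapters~III, IV and~VI]{FK}.

\begin{enumerate}
\item[(J1)] For an idempotent $c$, we have $\cH=\cH_1\oplus\cH_{1/2}\oplus\cH_0$, where $\cH_\lambda$ is the $\lambda$-eigenspace of $L(c)$. We write $x=x_1+x_{1/2}+x_0$. If $x\in\C$, then $x_1,x_0\in\C$. For $z\in\cH_{1/2}$, the operator $L(z)$ maps $\cH_1\oplus\cH_0$ into $\cH_{1/2}$, and $\cH_{1/2}$ into $\cH_1\oplus\cH_0$. The map $\sigma_cx=x_1-x_{1/2}+x_0$ is an automorphism of the algebra. The Frobenius transformations
\[
\tau_c(z)=\exp\big(L(z)+2[L(z),L(c)]\big),\quad z\in\cH_{1/2},
\]
belong to $\G$ and satisfy $\tau_c(z+z')=\tau_c(z)\tau_c(z')$.
\item[(J2)] Every $x$ can be written as $\sum_i\lambda_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame, namely a system of orthogonal primitive idempotents with sum $\e$. A frame gives an orthogonal decomposition $\cH=\bigoplus_i\R c_i\oplus\bigoplus_{i<j}\cH_{ij}$. The $1$-eigenspace of $L(c_i)$ is $\R c_i$, and its $\frac12$-eigenspace is $\bigoplus_{j\neq i}\cH_{ij}$. The number $d_{ij}=\dim\cH_{ij}$ is positive exactly when $c_i$ and $c_j$ lie in the same simple ideal.
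\item[(J3)] Let $\K\subset\G$ be the identity component of the automorphism group of the algebra. It consists of orthogonal maps, its Lie algebra consists of the derivations, and it is the product of the corresponding groups of the simple ideals. Each factor is transitive on the ordered Jordan frames of its ideal. If eigenvalues are listed decreasingly within each ideal, then their distribution under Lebesgue measure is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^{d_{ij}}\,d\lambda$.
\end{enumerate}

\begin{Lemma}\label{l:position}
For every convex corner $A$, there is $g\in\G$ such that $[0,\e]\subset g^{-1}A\subset\{x\in\C:\tr x\leq r\}$.
\end{Lemma}

\begin{proof}
Choose $g$ so that $g\e$ maximizes $\det$ on $A$. Then, $\e$ maximizes $\log\det$ on $g^{-1}A$. The first-order condition reads $\tr(x-\e)\leq0$ for $x\in g^{-1}A$.
\end{proof}

\begin{Lemma}\label{l:coord}
Let $c$ be a primitive idempotent, $\tau=\tau_c$, and $\cB=\Omega\cap(\cH_1\oplus\cH_0)$. The maps
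\[
(\xi,z)\mapsto x=\tau(z)\xi,\qquad(\eta,w)\mapsto y=\tau(-w)^*\eta
\]
are diffeomorphisms from $\cB\times\cH_{1/2}$ onto $\Omega$. In either system of coordinates, $m$ has a positive density depending only on the first variable. Moreover,
\begin{equation}\label{eq:cost}
\la x,y\ra=\la\xi,\eta\ra+q_{\xi,\eta}(z-w),
\end{equation}
where $q_{\xi,\eta}$ is a positive definite quadratic form depending smoothly on $(\xi,\eta)$.
\end{Lemma}

\begin{proof}
By (J1), the operator $L(z)+2[L(z),L(c)]$ sends $x_1$ to $2z\circ x_1\in\cH_{1/2}$, sends $x_{1/2}$ to $2(z\circ x_{1/2})_0$, and vanishes on $\cH_0$. Hence, $\tau(z)$ is unipotent, so it preserves $m$, and
\begin{equation}\label{eq:tau}
\tau(z)\xi=\xi+2z\circ\xi_1+2\big(z\circ(z\circ\xi_1)\big)_0,\quad\forall\xi\in\cB.
\end{equation}
Let $x\in\Omega$. We have $x_1\succeq\eps c$ for some $\eps>0$, so $L(x_1)$ is positive definite on $\cH_{1/2}$. Therefore, there is exactly one $z$ for which $(\tau(-z)x)_{1/2}=x_{1/2}-2z\circ x_1$ vanishes, and it depends smoothly on $x$. This shows that the first map is a diffeomorphism. Translations of $z$ correspond to the maps $\tau(z')$, so the density of $m$ does not depend on $z$.

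We have not yet used that $c$ is primitive. Since $\tau_c(w)^*=\tau_{\e-c}(w)$, the same conclusions hold for the second map. Finally, $\la x,y\ra=\la\tau(z-w)\xi,\eta\ra$ and $\xi_1=sc$ for some $s>0$. Thus, \eqref{eq:tau} gives \eqref{eq:cost} with $q_{\xi,\eta}(z)=s\la z,\eta_0\circ z\ra$. This form is positive definite because $\eta_0\succeq\eps(\e-c)$ for some $\eps>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hom}}

Let $f$ be a homogeneous transport potential. Let $\mu$ and $\nu$ be the probability measures proportional to $e^{-f}m$ and $e^{-h}m$. By \eqref{eq:pot} and Lemma~\ref{l:hom}, $\nabla f$ pushes $\mu$ forward to $\nu$. The barycenter of $\mu$ lies in $\Omega$. Replacing $f$ by $f(g\,\cdot)$ for a suitable $g\in\G$, which is allowed by \eqref{eq:chi}, we may assume that this barycenter is $\e$.

Let $X$ have law $\mu$, and set $Y=\nabla f(X)$. For any random vectors $X'$ and $Y'$ with laws $\mu$ and $\nu$, \eqref{eq:FY} gives
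\begin{equation}\label{eq:opt}
\E\la X',Y'\ra\leq\E f(X')+\E h(Y')=\E\la X,Y\ra,
\end{equation}
and equality forces $Y'=\nabla f(X')$ almost surely (a.s.).

We first find a center of symmetry on each leaf. Then, we show that the center does not depend on the leaf. Lastly, we treat the eigenvalues.

\subsubsection{Analysis on the leaves}

Fix a primitive idempotent $c$ with $\cH_{1/2}\neq\{0\}$. In the coordinates of Lemma~\ref{l:coord}, set
\[
F(\xi,z)=f(\tau(z)\xi),\qquad H(\eta,w)=h(\tau(-w)^*\eta).
\]
In $f=h^*$, the supremum can be restricted to $\Omega$, because $h$ is continuous along segments. Hence,
\[
F(\xi,z)=\sup_{\eta,w}\big\{\la\xi,\eta\ra+q_{\xi,\eta}(z-w)-H(\eta,w)\big\}
\]
is convex in $z$. Likewise, $H$ is convex in $w$. By Lemma~\ref{l:hom} and \eqref{eq:tau}, we have, locally uniformly in $\xi$,
\begin{equation}\label{eq:growth}
C^{-1}|z|^2\leq F(\xi,z)\leq C(1+|z|^4),\qquad|\nabla_\xi F(\xi,z)|\leq C(1+|z|^4).
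\end{equation}
The same bounds hold for $H$.

From now on, $(\xi,z)$ and $(\eta,w)$ are the coordinates of $X$ and $Y$. We write $\delta=z-w$ and $q=q_{\xi,\eta}$. The first-order conditions for equality in \eqref{eq:FY} read, a.s.,
\begin{gather}
\nabla_zF(\xi,z)=\nabla q(\delta)=-\nabla_wH(\eta,w),\label{eq:foc1}\\
\nabla_\xi F(\xi,z)=\eta+\nabla_\xi q_{\xi,\eta}(\delta).\label{eq:foc2}
\end{gather}

The conditional law $\mu_\xi$ of $z$ given $\xi$ has density proportional to $e^{-F(\xi,\cdot)}$. Let $R_\xi$ be the Brenier map from $\mu_\xi$ to its image under $-\id$. Define $S_\eta$ in the same way from the conditional law of $w$ given $\eta$. These maps can be chosen jointly measurable, by their uniqueness and \cite[Corollary~5.22]{V}. Set
\[
z'=-R_\xi(z),\qquad w'=-S_\eta(w),\qquad\delta'=z'-w'.
\]
The vectors $X'$ and $Y'$ with coordinates $(\xi,z')$ and $(\eta,w')$ have laws $\mu$ and $\nu$. We expand $q(\delta')=q(-\delta')$ around $\delta$. Using \eqref{eq:cost} and \eqref{eq:foc1}, we obtain
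\begin{equation}\label{eq:key}
\la X',Y'\ra-\la X,Y\ra=T_1+T_2+q(\delta+\delta'),
\end{equation}
where
\[
T_1=\la\nabla_zF(\xi,z),R_\xi(z)-z\ra,\qquad T_2=\la\nabla_wH(\eta,w),S_\eta(w)-w\ra.
\]
By \eqref{eq:tau}, $\sigma_c$ acts in coordinates by changing the sign of $z$. Thus, convexity gives $T_1\leq F(\xi,-z')=f(\sigma_cX')$, which is integrable.

We apply Lemma~\ref{l:tangent} with $\omega=1$ to $\mu_\xi$ and its mirror image, for which the right-hand side of the lemma vanishes. We get $\E[T_1\,|\,\xi]\geq0$, with equality only if $R_\xi$ is a translation. In particular, $\E T_1\geq0$, and similarly $\E T_2\geq0$. On the other hand, the left-hand side of \eqref{eq:key} has nonpositive mean by \eqref{eq:opt}. Hence, the three terms on the right have mean zero, and equality holds in \eqref{eq:opt}. We conclude that, a.s.,
\begin{equation}\label{eq:three}
R_\xi\text{ is a translation},\qquad\delta'=-\delta,\qquad Y'=\nabla f(X').
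\end{equation}

\subsubsection{Analysis across the leaves}

Let $p(\xi)$ be the barycenter of $\mu_\xi$. By \eqref{eq:growth}, $p$ is locally Lipschitz on $\cB$. The translation in \eqref{eq:three} must be by $-2p(\xi)$, so $z'=2p(\xi)-z$ and $\mu_\xi$ is symmetric about $p(\xi)$. By continuity,
\begin{equation}\label{eq:sym}
F(\zeta,v)=F(\zeta,2p(\zeta)-v),\quad\forall(\zeta,v)\in\cB\times\cH_{1/2}.
\end{equation}
Almost surely, $p$ is differentiable at $\xi$, and $F$ is differentiable at both $(\xi,z)$ and $(\xi,z')$. Differentiating \eqref{eq:sym} in the first variable, we get
\[
\nabla_\xi F(\xi,z)=\nabla_\xi F(\xi,z')+2Dp(\xi)^*\nabla_zF(\xi,z').
\]
Since $Y'=\nabla f(X')$, the relation \eqref{eq:foc2} also holds with $z',\delta'$ in place of $z,\delta$. Its right-hand side is even in $\delta$, and $\delta'=-\delta$. Therefore, the two gradients in $\xi$ above are equal, and $Dp(\xi)^*\nabla_zF(\xi,z')=0$ a.s.

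It follows that, for a.e.\ $\zeta\in\cB$, the function $F(\zeta,\cdot)$ is constant along every direction in the range of $Dp(\zeta)$. By \eqref{eq:growth}, this range is $\{0\}$. As $\cB$ is connected, $p$ is constant.

Now, \eqref{eq:sym} says that $f$ is invariant under the linear map $\tau(2p)\sigma_c$. This map preserves $m$, hence $\mu$, and hence the barycenter $\e$. Since $\sigma_c\e=\e$ and $(\tau(2p)\e)_{1/2}=2p$, we get $p=0$. We have shown that
\begin{equation}\label{eq:inv}
f(\sigma_cx)=f(x)\quad\text{for all $x\in\Omega$ and every primitive idempotent }c,
\end{equation}
the case $\cH_{1/2}=\{0\}$ being trivial.

Let $f$ be differentiable at $x=\sum_i\lambda_ic_i\in\Omega$. Each orthogonal map $\sigma_{c_i}$ fixes $x$, so it fixes $\nabla f(x)$ by \eqref{eq:inv}. In view of (J2), this means that
\begin{equation}\label{eq:diag}
\nabla f(x)\in\mathsf{span}\{c_1,\dots,c_r\}.
\end{equation}
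If $D$ is a derivation, then $Dc_i=2c_i\circ Dc_i$, so $Dc_i\in\bigoplus_{j\neq i}\cH_{ij}$. Thus, $\la\nabla f(x),Dx\ra=0$ for a.e.\ $x$. By Fubini's theorem, the locally Lipschitz function $t\mapsto f(e^{tD}x)$ is constant for a.e.\ $x$. Hence, $f$ is invariant under $\K$, and so is $h$.

\subsubsection{Analysis on the eigenvalues}

Fix a Jordan frame $c_1,\dots,c_r$, and set
\begin{gather*}
U=\{u\in\R^r:\ u_i>u_j\text{ whenever }i<j\text{ and }d_{ij}>0\},\\
\omega(u)=e^{(\alpha+1)\sum_iu_i}\prod_{i<j}|e^{u_i}-e^{u_j}|^{d_{ij}}.
\end{gather*}
The function $\omega$ is log-concave on $U$, because $\log(e^a-e^b)=a+\log(1-e^{b-a})$ is concave on $\{a>b\}$. We now use the letters $F,H$ for
\[
F(u)=f\Big(\sum_ie^{u_i}c_i\Big),\qquad H(v)=h\Big(\sum_ie^{v_i}c_i\Big).
\]
These functions are convex on $\R^r$, since $f$ and $h$ are convex and nondecreasing.

Almost surely, $X=k\sum_ie^{u_i}c_i$ for some $k\in\K$ and a unique $u\in U$. By \eqref{eq:diag}, we have $Y=k\sum_ie^{v_i}c_i$ for some $v\in\R^r$. When $d_{ij}>0$, exchanging $v_i$ and $v_j$ does not change $h(Y)$, so it cannot increase $\la X,Y\ra$, by \eqref{eq:FY}. As $Y$ a.s.\ has distinct eigenvalues, we get $v\in U$. By (J3), the laws of $u$ and $v$ have densities proportional to $e^{-F}\omega$ and $e^{-H}\omega$ on $U$. Furthermore, $Y=\nabla f(X)$ and $X=\nabla h(Y)$ give
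\[
\partial_iF(u)=e^{u_i+v_i}=\partial_iH(v).
\]

Let $R$ be the Brenier map from the law of $u$ to that of $v$, and let $S$ be its inverse. Set $u'=S(v)$ and $v'=R(u)$. By \eqref{eq:FY} and the convexity of the exponential,
\begin{align*}
F(u')+H(v')-F(u)-H(v)&\geq\sum_i\big(e^{u_i'+v_i'}-e^{u_i+v_i}\big)\\
&\geq\la\nabla F(u),R(u)-u\ra+\la\nabla H(v),S(v)-v\ra.
\end{align*}
The left-hand side has mean zero. After adding normalizing constants to $F$ and $H$, we apply Lemma~\ref{l:tangent} to $R$ and to $S$. Its integrability assumption holds by Lemma~\ref{l:hom}. The two resulting lower bounds are opposite numbers, so both are equalities. Hence, $R$ is the translation by some $b\in\R^r$.

Since $U+b=U$, we have $b_i=b_j$ whenever $d_{ij}>0$. Let $\Lambda\in\G$ be the multiplication by $e^{b_i}$ on the simple ideal containing $c_i$. The densities of $\mu$ and $\nu$ are $\K$-invariant, so $\Lambda$ pushes $\mu$ forward to $\nu$. Since $\Lambda$ is symmetric and positive definite, the uniqueness of the Brenier map gives $\nabla f=\Lambda$. Therefore, $f(x)=\frac12|\Lambda^{1/2}x|^2$, which proves Proposition~\ref{prop:hom}.

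\section{Proof of Theorem~\ref{th:BS}}\label{s:BS}

If $f(x)=\frac12|gx|^2$ with $g\in\G$, then $f^*(y)=\frac12|g^{-*}y|^2$, and equality holds in \eqref{eq:BS} by \eqref{eq:chi}. We show that the left-hand side of \eqref{eq:BS} has a homogeneous maximizer, that such a maximizer is a transport potential, and that all maximizers are homogeneous up to a constant.

\subsection{The inequality}

Let $M$ be the supremum of $m(A)m(B)$ over Borel sets $A,B\subset\C$ of positive measure with $B\subset A^\sharp$. For such a pair, $A^{\sharp\sharp}\supset A$ and $A^\sharp\supset B$ are convex corners. So, it suffices to consider a convex corner $A$ and $B=A^\sharp$.

Since $(gA)^\sharp=g^{-*}A^\sharp$, the product is $\G$-invariant. By Lemma~\ref{l:position}, we may assume that
\[
[0,\e]\subset A\subset\{\tr x\leq r\},\qquad[0,\e/r]\subset A^\sharp\subset\{\tr y\leq1\}.
\]
The measure of a compact set is upper semicontinuous for the Hausdorff distance. By the Blaschke selection theorem, $M$ is finite and attained. Enlarging the limiting pair as above, we find a convex corner $A$ with $m(A)m(A^\sharp)=M$.

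For any convex corner $A$, let $f_A$ be half the square of its gauge. Then, $f_A\in\Gamma$ and
\begin{equation}\label{eq:gauge}
f_A^*=f_{A^\sharp},\qquad\int e^{-f_A}dm=\beta\,m(A),\quad\text{where }\beta=\int_0^\infty e^{-s}(2s)^{n/2}\,ds.
\end{equation}

We pass from sets to functions by the level set method of \cite{Ball,AKM}. Let $f,h:\C\to(-\infty,\infty]$ be any Borel functions, each finite on a set of positive measure, such that $f(x)+h(y)\geq\la x,y\ra$. Set $A_s=\{f\leq s\}$ and $B_t=\{h\leq t\}$. We have $\la x,y\ra\leq s+t$ on $A_s\times B_t$, and $\la x,y\ra>0$ on $\Omega\times\Omega$. Thus,
\[
m(A_s)m(B_t)\leq M(s+t)_+^n,\quad\forall s,t\in\R.
\]
The functions
\[
a(s)=e^{-s}m(A_s),\qquad b(t)=e^{-t}m(B_t),\qquad\ell(s)=\sqrt M\,e^{-s}(2s)_+^{n/2}
\]
therefore satisfy $a(s)b(t)\leq\ell(\frac{s+t}2)^2$. The Pr\'ekopa--Leindler inequality yields
\begin{equation}\label{eq:PL}
\int e^{-f}dm\int e^{-h}dm=\int_\R a\int_\R b\leq\Big(\int_\R\ell\Big)^2=\beta^2M.
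\end{equation}
By \eqref{eq:gauge}, equality is attained by a homogeneous $f\in\Gamma$ and $h=f^*$. The next lemma then gives $\beta^2M=Z^2$, which proves \eqref{eq:BS}. The variation in its proof goes back to Gangbo \cite{Ga}; see also \cite{KW}.

\begin{Lemma}\label{l:crit}
If $f\in\Gamma$ is homogeneous and $(f,f^*)$ gives equality in \eqref{eq:PL}, then $f(x)=\frac12|gx|^2$ for some $g\in\G$.
\end{Lemma}

\begin{proof}
Let $\phi:\C\to\R$ be bounded and continuous. Set $h_\eps=h+\eps\phi$ and $f_\eps=h_\eps^*$. Since $h^*=f$, we have $|f_\eps-f|\leq|\eps|\sup|\phi|$. Let $f$ be differentiable at $x\in\Omega$, and let $y_\eps$ attain the supremum defining $f_\eps(x)$. By Lemma~\ref{l:hom} and \eqref{eq:FY}, $y_\eps\to\nabla f(x)$ as $\eps\to0$. Moreover,
\[
-\eps\phi(\nabla f(x))\leq f_\eps(x)-f(x)\leq-\eps\phi(y_\eps).
\]
Hence, the derivative of $f_\eps(x)$ at $\eps=0$ is $-\phi(\nabla f(x))$. By \eqref{eq:PL}, the product $\int e^{-f_\eps}dm\int e^{-h_\eps}dm$ is maximal at $\eps=0$. Differentiating it by dominated convergence, we obtain
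\[
\int\phi(\nabla f)e^{-f}\,dm=\kappa\int\phi\,e^{-h}\,dm,\qquad\kappa=\frac{\int e^{-f}dm}{\int e^{-h}dm}.
\]
As $f=h(\nabla f)$, the map $\nabla f$ pushes $m$ forward to $\kappa m$. We conclude by Lemma~\ref{l:push} and Proposition~\ref{prop:hom}.
\end{proof}

\subsection{The case of equality}

Suppose that equality holds in \eqref{eq:BS}, and let $h=f^*$. Since $f^{**}\leq f$, applying \eqref{eq:PL} to $(f^{**},h)$ shows that $f=f^{**}$ a.e. Replacing $f$ by $f^{**}-f^{**}(0)$, we may assume $f\in\Gamma$.

By Dubuc's description of equality in the Pr\'ekopa--Leindler inequality \cite{Du}, there are $\lambda>0$ and $s_0\in\R$ such that $a(s)=\lambda\ell(s-s_0)$ and $b(s)=\lambda^{-1}\ell(s+s_0)$ for a.e.\ $s$. Both $a$ and $b$ vanish on $(-\infty,0)$, so $s_0=0$. As $m(A_s)$ and $m(B_s)$ are monotone in $s$, we get
\[
m(A_s)m(B_s)=M(2s)^n,\quad\forall s>0.
\]
Thus, the convex bodies $B_s\subset2sA_s^\sharp$ have the same measure, and they coincide. It follows that
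\[
B_t\subset(s+t)A_s^\sharp=\frac{s+t}{2s}B_s,\quad\forall s,t>0.
\]
For $y\in\C\setminus\{0\}$, set $\rho(t)=\max\{\rho:\rho y\in B_t\}$. Then,
\[
\frac{2t}{s+t}\leq\frac{\rho(t)}{\rho(s)}\leq\frac{s+t}{2s}.
\]
Sending $t\to s$, we see that $\rho$ is differentiable with $\rho'(s)=\rho(s)/(2s)$. Hence, $B_t=\sqrt tB_1$, so $h$ is homogeneous, and so is $f=h^*$. Lemma~\ref{l:crit} completes the proof of Theorem~\ref{th:BS}.

\subsection{Proofs of Corollaries~\ref{cor:corner} and~\ref{cor:T2}}

Corollary~\ref{cor:corner} follows from \eqref{eq:gauge} and Theorem~\ref{th:BS} applied to $f_A$.

For Corollary~\ref{cor:T2}, we dualize as in \cite{Fathi}. Let $\phi_1,\phi_2$ be bounded and continuous, with $\phi_1(x)+\phi_2(y)\leq\frac12|x-y|^2$ on $\C\times\C$. Applying \eqref{eq:PL} to the functions $\frac12|\cdot|^2-\phi_i$, we get
\begin{equation}\label{eq:tauprop}
\int e^{\phi_1}d\gamma\int e^{\phi_2}d\gamma\leq1.
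\end{equation}
Since $\int\phi\,d\mu\leq\Ent(\mu|\gamma)+\log\int e^\phi d\gamma$, Kantorovich duality gives the transport inequality.

Next, let $C=\sup\|D^2u\|$. For small $\eps>0$, Taylor's formula shows that we may take
\[
\phi_1=\eps u,\qquad\phi_2=-\eps u-\frac{\eps^2|\nabla u|^2}{2(1-C\eps)}.
\]
The terms of order $\eps^2$ in \eqref{eq:tauprop} give the Poincar\'e inequality.

For $u=|x|^2$, which can be approximated by cutoffs, the variance is $2n$ and $\int|\nabla u|^2d\gamma=4n$. If $\mu$ and $\nu$ are the dilations of $\gamma$ by $t$ and $t^{-1}$, then both sides of the transport inequality equal $n(t-t^{-1})^2$. Hence, the constants are optimal.

\section{Proof of Theorem~\ref{th:JCP}}\label{s:JCP}

The linear map $g^*g$ pushes $m$ forward to $\chi(g)^{-2}m$. So, we only need to show that a convex $f:\Omega\to\R$ whose gradient preserves $m$ has the form $\frac12|gx|^2+b$.

Since $\nabla f\in\C$ a.e., such an $f$ is nondecreasing. Its lower semicontinuous extension $x\mapsto\lim_{t\downarrow0}f(x+t\e)$ belongs to $\Gamma_\nearrow(\C)$ and is finite at $0$. We subtract $f(0)$. By Lemma~\ref{l:push}, $f$ is then a transport potential. In view of Proposition~\ref{prop:hom}, it remains to prove that every transport potential is homogeneous.

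\subsection{Monotonicity}

Let $f$ be a transport potential with ratio $\kappa$. Set $\psi_f(x)=\la x,\nabla f(x)\ra$ for a.e.\ $x\in\dom f$, and
\[
\Theta_f(s)=\kappa^{-1/2}s^{n/2}\int_{\dom f}e^{-s\psi_f/2}\,dm,\quad\forall s>0.
\]
Since $\psi_f\geq f$, this function is finite and smooth. For $t>0$ and $g\in\G$, a change of variables using \eqref{eq:chi} shows that $tf(g\,\cdot)$ is a transport potential with ratio $\kappa\chi(g)^{-2}t^{-n}$, and that
\begin{equation}\label{eq:scale}
\Theta_{tf(g\,\cdot)}(s)=\Theta_f(ts).
\end{equation}
In particular, $\Theta_f\equiv Z$ when $f(x)=\frac12|gx|^2$.

The next lemma is a version of the monotonicity formula of Collins and Tong \cite[Theorem~3.1]{CT}. We need it for potentials that are not known to be finite, and we prove it by working along rays.

\begin{Lemma}\label{l:mono}
The function $\Theta_f$ is nondecreasing. If it is constant, then $f$ is homogeneous.
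\end{Lemma}

\begin{proof}
Write $\psi=\psi_f$, fix $s>0$, and let $d\pi=\mathbf 1_{\dom f}\,e^{-s\psi/2}dm$. The derivative $\Theta_f'(s)$ is a positive multiple of $\int(n-s\psi)\,d\pi$.

Let $a_f(x)$ be the second derivative of $\rho\mapsto f(\rho x)$ at $\rho=1$. It exists for a.e.\ $x\in\dom f$. For a unit vector $\theta\in\Omega$, let $\rho_\theta=\sup\{\rho:f(\rho\theta)<\infty\}>0$, and let
\[
j(\rho)=\rho\,\frac{d^+}{d\rho}f(\rho\theta),\quad\forall\rho\in(0,\rho_\theta),
\]
where $d^+$ denotes the right derivative. The function $j$ is nondecreasing. For a.e.\ $(\rho,\theta)$, we have $j(\rho)=\psi(\rho\theta)$ and $\rho j'(\rho)=(\psi+a_f)(\rho\theta)$. Set $E=e^{-sj/2}$ on $(0,\rho_\theta)$, and $E=0$ on $[\rho_\theta,\infty)$. Since $E$ decreases to zero,
\[
n\int_0^\infty\rho^{n-1}E\,d\rho=\int_{(0,\infty)}\rho^n\,d(-E)\geq\frac s2\int_0^{\rho_\theta}\rho^nj'E\,d\rho.
\]
Equality holds only if $E$ is locally absolutely continuous on $(0,\infty)$. We integrate this over $\theta$, using the homogeneity of $m$. We then do the same for $h$ and transfer the result by \eqref{eq:pot}. With $a=a_f$ and $b=a_h(\nabla f)$, we obtain
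\begin{equation}\label{eq:two}
\int n\,d\pi\geq\frac s2\int(\psi+a)\,d\pi,\qquad\int n\,d\pi\geq\frac s2\int(\psi+b)\,d\pi.
\end{equation}
For a.e.\ $x\in\dom f$ and $y=\nabla f(x)$, the function
\[
(\rho,\rho')\mapsto f(\rho x)+h(\rho'y)-\rho\rho'\psi(x)
\]
is minimal at $(1,1)$, by \eqref{eq:FY}. Its second-order expansion gives $ab\geq\psi^2$. Hence, $a+b\geq2\psi$, with equality only if $a=b=\psi$. Averaging the inequalities in \eqref{eq:two}, we get $\Theta_f'(s)\geq0$.

If $\Theta_f'(s)=0$, then $a=\psi$ a.e., and $E$ is locally absolutely continuous for a.e.\ $\theta$. Thus, $\rho j'=2j$, and $j$ is a multiple of $\rho^2$. The continuity of $E$ then forces $\rho_\theta=\infty$. So, $f$ is finite and homogeneous along a.e.\ ray. By convexity and lower semicontinuity, it is homogeneous on $\C$.
\end{proof}

\subsection{Compactness}

Because $\G$ is transitive, sublevel sets can be normalized without changing the cone.

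\begin{Lemma}\label{l:compact}
Let $f$ be a transport potential, and let $(t_k)$ be a sequence of positive numbers. There is a transport potential $f_\infty$ such that, along a subsequence, $\Theta_f(t_ks)\to\Theta_{f_\infty}(s)$ for all $s>0$.
\end{Lemma}

\begin{proof}
The set $\{t_kf\leq1\}$ is a convex corner. By Lemma~\ref{l:position}, there is $g_k\in\G$ such that $f_k=t_kf(g_k\,\cdot)$ satisfies $[0,\e]\subset\{f_k\leq1\}\subset\{\tr x\leq r\}$. Let $h_k=f_k^*$. By convexity and conjugation,
\begin{equation}\label{eq:bounds}
\begin{aligned}
f_k&\leq1\text{ on }[0,\e],&\qquad f_k(x)&\geq r^{-1}\tr x-1,\\
h_k&\leq1\text{ on }[0,\e/r],&h_k(y)&\geq\tr y-1.
\end{aligned}
\end{equation}

Let $\kappa_k$ be the ratio of $f_k$. For a.e.\ $x\in[0,\e/2]$, we have $\la\nabla f_k(x),\e/2\ra\leq f_k(x+\e/2)\leq1$. Using \eqref{eq:pot}, and arguing in the same way for $h_k$, we get
\[
m([0,\e/2])\leq\kappa_k\,m(\{\tr y\leq2\}),\qquad\kappa_k\,m([0,\e/(2r)])\leq m(\{\tr x\leq2r\}).
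\]
So, we may assume that $\kappa_k\to\kappa_\infty\in(0,\infty)$.

Extend $f_k$ by $\infty$ outside $\C$. We use three facts from \cite[Theorems~7.6, 7.17 and~11.34]{RW}. Every sequence of functions has an epi-convergent subsequence. If convex functions epi-converge to a proper function whose domain has nonempty interior, then they converge locally uniformly away from the boundary of that domain. Lastly, the usual convex conjugation is continuous for the epi-convergence of proper lower semicontinuous convex functions.

Let $f_\infty$ be a subsequential epi-limit of $f_k$. It is convex, lower semicontinuous and nonnegative, it vanishes at $0$, and it obeys the first line of \eqref{eq:bounds}. To see that it is nondecreasing, let $0\preceq x\preceq y\in\dom f_\infty$. For $t\in(0,1)$, set $x_t=(1-t)x+t\e/2$ and define $y_t$ likewise. Since $y_t\in\itr\dom f_\infty$,
\[
f_\infty(x_t)\leq\liminf_kf_k(x_t)\leq\lim_kf_k(y_t)\leq(1-t)f_\infty(y)+t.
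\]
Sending $t\to0$ gives $f_\infty(x)\leq f_\infty(y)$. Hence, $f_\infty\in\Gamma$.

For a.e.\ $x\in\dom f_\infty$, local uniform convergence and convexity give $\nabla f_k(x)\to\nabla f_\infty(x)$. For a.e.\ $x\in\C\setminus\dom f_\infty$, we have $f_k(x)\to\infty$, and thus $\la x,\nabla f_k(x)\ra\to\infty$ along those $k$ for which $x\in\dom f_k$. Since monotone conjugates are restrictions to $\C$ of the usual ones, the same statements hold for $h_k$ and $f_\infty^*$.

By dominated convergence, \eqref{eq:pot} passes to the limit for continuous $\phi$ with compact support. Both sides define Radon measures, so $f_\infty$ is a transport potential with ratio $\kappa_\infty$. Finally, $\psi_{f_k}(x)\geq r^{-1}\tr x-1$, so dominated convergence also gives $\Theta_{f_k}(s)\to\Theta_{f_\infty}(s)$. The lemma follows from \eqref{eq:scale}.
\end{proof}

\subsection{Conclusion}

Let $f$ be a transport potential, and apply Lemma~\ref{l:compact} with $t_k\to0$. Since $\Theta_f$ is monotone, $\Theta_{f_\infty}$ is the constant $\lim_{s\to0}\Theta_f(s)$. By Lemma~\ref{l:mono} and Proposition~\ref{prop:hom}, we have $f_\infty(x)=\frac12|gx|^2$ for some $g\in\G$, so this constant is $Z$. The same argument with $t_k\to\infty$ gives $\lim_{s\to\infty}\Theta_f(s)=Z$. Hence, $\Theta_f$ is constant, and $f$ is homogeneous by Lemma~\ref{l:mono}. This proves Theorem~\ref{th:JCP}.

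\section{Examples}\label{s:ex}

\subsection{Positive semidefinite matrices}

Let $\C=\bS^d_+$ and $\alpha=0$, so that $N=d(d+1)/2$. The elements of $\G$ are congruences $gx=bxb^\intercal$, and $|gx|^2=\tr(axax)$ with $a=b^\intercal b$. For the idempotent $c=\mathsf{diag}(1,0,\dots,0)$, we can identify $\cH_{1/2}$ with $\R^{d-1}$. The coordinates of Lemma~\ref{l:coord} become
\[
x=\begin{pmatrix}s&sz^\intercal\\ sz&P+szz^\intercal\end{pmatrix},\qquad
y=\begin{pmatrix}t+w^\intercal Qw&-w^\intercal Q\\-Qw&Q\end{pmatrix},
\]
where $s,t>0$ and $P,Q$ are positive definite. The identity \eqref{eq:cost} reads
\[
\tr(xy)=st+\tr(PQ)+s\,(z-w)^\intercal Q(z-w).
\]

Let $p_d$ be the probability that a matrix from the Gaussian orthogonal ensemble is positive definite. Theorem~\ref{th:BS} states that
\[
\int_{\bS^d_+}e^{-f}\int_{\bS^d_+}e^{-f^*}\leq(2\pi)^Np_d^2,
\]
with equality exactly for $f(x)=\frac12\tr(axax)$ plus a constant, where $a$ is positive definite. By Theorem~\ref{th:JCP}, the gradients of convex functions that preserve Lebesgue measure on $\bS^d_+$ are the maps $x\mapsto axa$ with $a$ positive definite and $\det a=1$. By Corollary~\ref{cor:T2}, conditioning the ensemble on being positive definite doubles its spectral gap, for every $d$.

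\subsection{A perfect cone that is not symmetric}

\begin{proof}[Proof of Proposition~\ref{prop:perfect}]
For $\theta\in(0,1)$, set $k_\theta=\theta^{-\theta/2}(1-\theta)^{-(1-\theta)/2}$ and
\[
\C_\theta=\big\{(u,v,w)\in\R^3:\ u,v\geq0,\ |w|\leq k_\theta u^\theta v^{1-\theta}\big\}.
\]
For $u',v'\geq0$, the infimum of $uu'+vv'$ over $u,v>0$ with $u^\theta v^{1-\theta}=1$ is $k_\theta^2(u')^\theta(v')^{1-\theta}$. Hence, $\C_\theta$ is self-dual. Its section by $\{u+v=1\}$ is strictly convex, so its nonzero proper faces are rays, and $\C_\theta$ is perfect.

Let $\Phi$ be the standard Gaussian measure on $\R^3$. The cone $\C_{1/2}$ is circular, and $\Phi(\C_{1/2})=\frac12(1-2^{-1/2})>\frac18$. As $\theta\to0$, $\Phi(\C_\theta)$ tends to the measure of the rotated orthant $\{v\geq0,\ |w|\leq u\}$, which is $\frac18$. We fix $\theta$ such that $\C=\C_\theta$ satisfies $\Phi(\C)<\Phi(\C_{1/2})$.

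We now use a rescaling that goes back to Benz\'ecri \cite{Be}. The section of $\C$ has a smooth boundary point of positive curvature. So, there is an invertible linear map $g_1$ such that $g_1\C$ is the cone over a compact convex subset of $\{u=1\}$, given near $(1,0,0)$ by $v\geq\frac12w^2+o(w^2)$. Set $g_\lambda=\mathsf{diag}(1,\lambda^2,\lambda)g_1$. As $\lambda\to\infty$, the cones $g_\lambda\C$ converge to $\{u,v\geq0,\ w^2\leq2uv\}=\C_{1/2}$. By the continuity of duality \cite[Corollary~11.35]{RW}, so do their duals $g_\lambda^{-*}\C$. Fatou's lemma provides $g=g_\lambda$ with
\[
\Phi(g\C)\,\Phi(g^{-*}\C)>\Phi(\C)^2.
\]
Let $f\in\Gamma_\nearrow(\C)$ be the monotone biconjugate of $\frac12|gx|^2$. Then, $f(x)\leq\frac12|gx|^2$ and $f^*(y)\leq\frac12|g^{-*}y|^2$. Therefore,
\[
\int_\C e^{-f}\int_\C e^{-f^*}\geq(2\pi)^3\,\Phi(g\C)\,\Phi(g^{-*}\C)>\Big(\int_\C e^{-|x|^2/2}\,dx\Big)^2.\qedhere
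\]
\end{proof}

\end{document}
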